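# Asymptotically Exact Lindblad Reduction via a Maximum Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the asymptotically exact reduction theorem of Grigoletto, Sarlette, Ticozzi and Viola. The theorem says that every finite-dimensional Lindblad semigroup reduces, through completely positive trace-preserving maps, to a block-diagonal unitary evolution, with an exponentially decaying error. The proof rests on one sum-of-squares identity, evaluated where an operator attains its norm. This identity constructs the blocks and their Hamiltonians, and it shows that they account for every non-decaying mode. We use no structure theorem for fixed points or operator algebras, no recurrence argument, and no full-rank steady state. As an illustration, we determine the center manifold of a spin ring with incoherent hopping, for every Hamiltonian that conserves the magnetization.

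## 1. Introduction

A Markovian open quantum system loses part of its initial data as time passes. What survives lies in the *center manifold* of the Lindblad generator [2, 3], the span of the eigenoperators with purely imaginary eigenvalues. This space is a natural target for model reduction (MR), provided that the reduced variables can again be read as the states of a quantum system.

Grigoletto, Sarlette, Ticozzi and Viola [1, Theorem 1] show that this is always possible in finite dimension. The projection onto the center manifold factors into two completely positive trace-preserving (CPTP) maps, the reduced evolution is unitary on each block of a matrix algebra, and the error decays at a rate set by the spectral gap. The underlying description of the long-time dynamics goes back to Baumgartner and Narnhofer [4] and, for channels, to Wolf and Pérez-García [5]. See [6] for a recent review.

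The proofs known to us take several stages. In [1], Dirichlet's approximation theorem first shows that the projection is CPTP. The structure theorem for fixed points of channels [7, 8] is then imported to obtain the blocks. Finally, an analysis of extreme states excludes permutations of blocks and gives unitarity. Operator-algebraic proofs produce a $C^*$-algebra, from a faithful steady state [9, 10] or from the Choi–Effros product [11, 12], and then need the structure theory of that algebra and its automorphisms. The proof in [4] treats decay, dissipation and dephasing separately, and also uses the classification of finite-dimensional von Neumann algebras.

We replace these stages with a single lemma, a maximum principle, which is used twice:

(i) Applied between minimal invariant subspaces, it gives orthogonality relations. These produce the blocks, with the reduced Hamiltonian already in diagonal form.

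(ii) Applied on the whole Hilbert space, it shows that no non-decaying mode has been missed. The transient subspace needs no separate analysis.

Several ingredients are borrowed. The identity behind the lemma is Lindblad's dissipation identity [2]. Zhang and Barthel [13] evaluate it on a top singular vector to prove that eigenvalues have non-positive real part, and top singular vectors also give the spectral bounds of [14]. Our lemma is the equality case of the argument in [13]. For Hermitian fixed points of unital completely positive maps, the invariance of extremal eigenspaces appears in Davidson, Kribs and Shpigel [15, Lemma 5.10]. Grouping minimal subspaces by unitary equivalence is done in [4, 16], and Corollary 1 below has known discrete-time counterparts [16, Lemma 2], [17]. Our contribution is the short derivation of the whole theorem from this equality case.

Section 2 sets up the notation and states the maximum principle. Section 3 states the reduction theorem and applies it to the spin chain of [1]. Appendix A contains the complete proof of the theorem, and Appendix B treats the example. We do not revisit the perturbative results of [1].

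## 2. Lindblad models and center manifolds

### 2.1 Models and intertwiners

All Hilbert spaces are finite-dimensional. We write $\mathfrak B(\mathcal H)$ for the operators on $\mathcal H$, with the Hilbert–Schmidt inner product, and $\mathfrak D(\mathcal H)$ for the density operators. A Lindblad generator with Hamiltonian $H$ and noise operators $L_1,\dots,L_r$, and its adjoint, read

$$
\mathcal L(\rho)=K\rho+\rho K^\dagger+\sum_jL_j\rho L_j^\dagger,\qquad
\mathcal L^\dagger(X)=K^\dagger X+XK+\sum_jL_j^\dagger XL_j,
$$

where $K=-iH-\frac12\sum_jL_j^\dagger L_j$. An operator $K$ has this form exactly when

$$
K+K^\dagger+\sum_jL_j^\dagger L_j=0. \tag{1}
$$

We call a tuple $(K,L_1,\dots,L_r)$ satisfying (1) a *model*.

Beyond linear algebra, including the Jordan form, we take only one fact as given: $e^{\mathcal Lt}$ is CPTP for $t\ge0$ [2, 3]. It implies that every model has a steady state. Indeed, $\mathcal L$ maps the state $\frac1t\int_0^te^{\mathcal Ls}(\rho)\,ds$ to $(e^{\mathcal Lt}(\rho)-\rho)/t$, so any limit point of these states as $t\to\infty$ is steady.

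A subspace is *invariant* if $K$ and all the $L_j$ map it into itself. Condition (1) says that $2\,\mathrm{Re}\langle v,Kv\rangle+\sum_j\|L_jv\|^2=0$ for all $v$, so the restriction of a model to an invariant subspace is a model. A nonzero invariant subspace is *minimal* if it contains no smaller nonzero one. A model is *irreducible* if its whole space is minimal.

**Definition 1.** An *intertwiner of energy* $E\in\mathbb R$ from a model $(K,L_j)$ on $\mathcal V$ to a model $(K',L_j')$ on $\mathcal V'$ is a linear map $T:\mathcal V\to\mathcal V'$ such that

$$
L_j'T=TL_j\quad\text{for all }j,\qquad K'T=T(K-iE).
$$

The range of an intertwiner is invariant. Products of intertwiners, and inverses of invertible ones, are again intertwiners.

### 2.2 Center manifold and maximum principle

**Definition 2.** The *center manifold* and the *spectral gap* of $\mathcal L$ are

$$
\mathscr C\equiv\mathrm{span}\{X:\ \mathcal L(X)=i\omega X\text{ for some }\omega\in\mathbb R\},\qquad
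\Delta_{\mathcal L}\equiv\min_{\lambda\in\mathrm{sp}(\mathcal L)\setminus i\mathbb R}|\mathrm{Re}\,\lambda|.
$$

We say that $\mathscr C$ has *full support* if no nonzero vector is annihilated by all its elements. If the whole spectrum is imaginary, the reduction error below vanishes, and $\Delta_{\mathcal L}$ may be given any positive value.

Let $\mathcal P$ be the spectral projector of $\mathcal L$ onto the generalized eigenspaces with $\mathrm{Re}\,\lambda\ge0$, along the remaining ones. The equality $\mathrm{Im}\,\mathcal P=\mathscr C$ will come out of the proof.

The following lemma is our one tool. When the two models coincide, Eq. (2) is the eigenvalue equation for $\mathcal L^\dagger$.

**Lemma 1 (Maximum principle).** *Let $(K,L_j)$ and $(K',L_j')$ be models on $\mathcal V$ and $\mathcal V'$. Let $X:\mathcal V\to\mathcal V'$ have operator norm one and satisfy*

$$
K'^\dagger X+XK+\sum_jL_j'^\dagger XL_j=\lambda X,\qquad \mathrm{Re}\,\lambda\ge0. \tag{2}
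$$

*Then $\lambda=iE$ with $E$ real, the nonzero subspace $\mathcal M\equiv\ker(\mathbb 1-X^\dagger X)$ is invariant, and $X|_{\mathcal M}$ is an intertwiner of energy $E$.*

**Corollary 1 (Schur property).** *If both models are irreducible, every nonzero solution $X$ of (2) is a multiple of a unitary intertwiner. If moreover the two models coincide, then $\lambda=0$ and $X$ is a multiple of $\mathbb 1$.*

Both statements are proved in Appendix A.

## 3. Asymptotically exact model reduction

### 3.1 Reduction on the center manifold

The maximum principle gives a block form for the operators $K$ and $L_j$ themselves. Both the center manifold and its dynamics can be read off from that form.

**Proposition 1 (Block form).** *For every model on $\mathcal H$ there are an orthogonal decomposition*

$$
\mathcal H=\bigoplus_k(\mathcal H_{F,k}\otimes\mathcal H_{G,k})\oplus\mathcal H_R,
$$

*Hermitian operators $H_{F,k}$ on $\mathcal H_{F,k}$, and irreducible models $(K_k,L_{j,k})$ on $\mathcal H_{G,k}$ with steady states $\tau_k$, such that the following hold. Each block $\mathcal H_{F,k}\otimes\mathcal H_{G,k}$ is invariant, and on it*

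$$
K=\mathbb 1\otimes K_k-iH_{F,k}\otimes\mathbb 1,\qquad L_j=\mathbb 1\otimes L_{j,k}. \tag{3}
$$

*Furthermore, $\mathrm{Im}\,\mathcal P=\mathscr C$ and*

$$
\mathscr C=\bigoplus_k\big(\mathfrak B(\mathcal H_{F,k})\otimes\tau_k\big)\oplus0_R. \tag{4}
$$

The change of basis called $U$ in [1] is absorbed here in the identification of the blocks. Let $W_k$ be the orthogonal projection from $\mathcal H$ onto the $k$-th block, and let $\check{\mathscr C}\equiv\bigoplus_k\mathfrak B(\mathcal H_{F,k})$. Define $\mathcal J:\check{\mathscr C}\to\mathfrak B(\mathcal H)$ and $\mathcal R_0,\mathcal R:\mathfrak B(\mathcal H)\to\check{\mathscr C}$ by

$$
\mathcal J\Big(\bigoplus_kX_k\Big)=\bigoplus_k(X_k\otimes\tau_k)\oplus0_R,\qquad
\mathcal R_0(X)=\bigoplus_k\mathrm{tr}_{\mathcal H_{G,k}}(W_kXW_k^\dagger),\qquad
\mathcal R=\mathcal R_0\mathcal P. \tag{5}
$$

By inspection, $\mathcal J$ is CPTP, $\mathcal R_0$ is completely positive, and $\mathcal R_0\mathcal J$ is the identity map $\mathcal I$.

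**Theorem 1 (Asymptotically exact reduction).** *Let $\mathcal L$ be a Lindblad generator on a finite-dimensional space $\mathcal H$. Then $\mathcal R$, $\mathcal J$ and $\mathcal P$ are CPTP, with $\mathcal J\mathcal R=\mathcal P$ and $\mathcal R\mathcal J=\mathcal I$. The reduced generator $\check{\mathcal L}\equiv\mathcal R\mathcal L\mathcal J$ has the following properties.*

1. *$e^{\mathcal Lt}(\rho)=\mathcal Je^{\check{\mathcal L}t}\mathcal R(\rho)$ whenever $\rho\in\mathscr C$ and $t\ge0$.*
2. *$e^{\mathcal Lt}(\rho)-\mathcal Je^{\check{\mathcal L}t}\mathcal R(\rho)\to0$ as $t\to+\infty$, for every $\rho\in\mathfrak D(\mathcal H)$.*
3. *Given any norm and any $\delta>0$, there is $\Gamma>0$ such that*
$$
\big\|e^{\mathcal Lt}(\rho)-\mathcal Je^{\check{\mathcal L}t}\mathcal R(\rho)\big\|\le\Gamma e^{-(\Delta_{\mathcal L}-\delta)t}\qquad\text{for all }\rho\in\mathfrak D(\mathcal H),\ t\ge0.
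$$
4. *$\check{\mathcal L}=-i[\check H,\,\cdot\,]$ with the block-diagonal Hamiltonian $\check H=\bigoplus_kH_{F,k}$.*

*If $\mathscr C$ has full support, then $\mathcal R=\mathcal R_0$. In that case all the conclusions also hold, with suitable $H_{F,k}$, for the maps $\mathcal J$ and $\mathcal R_0$ built from any decomposition of $\mathscr C$ of the form (4).*

Proposition 1 and Theorem 1 are proved in Appendix A.

*Remark 1 (Relation to the original statement).* In [1] the maps are defined under the assumption of full support, after restricting to the support of $\mathscr C$ if necessary. The last paragraph of Theorem 1 is therefore [1, Theorem 1]. The existence of the decomposition and of the CPTP projector, which are inputs to that theorem, are conclusions here. Our $\mathcal P$ is the projector of [1], since it is the only projector onto $\mathscr C$ that commutes with $\mathcal L$. Indeed, any such projector maps $\ker\mathcal P$ into $\mathscr C\cap\ker\mathcal P=\{0\}$.

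### 3.2 Case study: a spin ring with incoherent hopping

Take $N\ge2$ qubits on a ring, with noise operators

$$
L_j=\sqrt\gamma\,\sigma_+^{(j)}\sigma_-^{(j+1)},\qquad \gamma>0,\quad j=1,\dots,N, \tag{6}
$$

where $\sigma_+=|0\rangle\langle1|=\sigma_-^\dagger$. Let $\Pi_m$ project onto the eigenspace $\mathcal H_m$ of $J_z=\frac12\sum_j\sigma_z^{(j)}$ with eigenvalue $m$. Set $|0_L\rangle=|0\dots0\rangle$ and $|1_L\rangle=|1\dots1\rangle$.

In [1] this dissipation is combined with an XXZ Hamiltonian. The center manifold is determined there when the transverse coupling $A_{xy}$ vanishes, and is checked numerically for other values up to $N=6$. The construction behind Proposition 1 covers all couplings.

**Proposition 2 (Center manifold of the ring).** *For the noise operators (6) and any Hamiltonian commuting with $J_z$,*

$$
\mathscr C=\mathrm{span}\big\{|0_L\rangle\langle1_L|,\ |1_L\rangle\langle0_L|,\ \Pi_{-N/2},\dots,\Pi_{N/2}\big\}.
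$$

The proof is in Appendix B. The reduced system consists of one unitarily evolving qubit and $N-1$ constant populations.

## 4. Conclusions and outlook

In finite dimension, the asymptotically exact reduction follows from the equality case of Lindblad's dissipation inequality. A non-decaying observable acts as an intertwiner on the subspace where it attains its norm. The intertwiners span the reduced Hilbert space, and their energies are the eigenvalues of the reduced Hamiltonian.

The absence of block permutations comes down to one line in the proof of Corollary 1: a matrix $K$ is similar to $K-\lambda$ only if $\lambda=0$. Kraus operators, in contrast, can be jointly similar to their multiples by a root of unity, so a discrete-time version would have to keep track of periods. In infinite dimension an operator need not attain its norm, and the argument does not apply as it stands.

## Appendix A. Proofs

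**Proof of Lemma 1.** Set $D_j\equiv L_j'X-XL_j$ and $Q\equiv\mathbb 1-X^\dagger X\ge0$. Using (1) to eliminate $K'^\dagger$ from (2), we have

$$
XK=(K'+\lambda)X+\sum_jL_j'^\dagger D_j,\qquad XL_j=L_j'X-D_j. \tag{7}
$$

Substitute these into $(XK)^\dagger X+X^\dagger(XK)+\sum_j(XL_j)^\dagger(XL_j)$. The terms linear in $D_j$ or $D_j^\dagger$ cancel, and (1) for the primed model leaves $2(\mathrm{Re}\,\lambda)X^\dagger X+\sum_jD_j^\dagger D_j$. Subtracting this identity from (1) for the unprimed model gives

$$
K^\dagger Q+QK+\sum_jL_j^\dagger QL_j+\sum_jD_j^\dagger D_j+2(\mathrm{Re}\,\lambda)X^\dagger X=0. \tag{8}
$$

Take the expectation of (8) in a unit vector $v\in\mathcal M=\ker Q$. The first two terms give zero and the others are non-negative. Hence

$$
QL_jv=0,\qquad D_jv=0,\qquad \mathrm{Re}\,\lambda=0.
$$

Applying (8) to $v$ now gives $QKv=0$. So $\mathcal M$ is invariant, and on $\mathcal M$ the equations (7) are the intertwining relations with $iE=\lambda$. ∎

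**Proof of Corollary 1.** Normalize $X$. Irreducibility gives $\mathcal M=\mathcal V$, so $X$ is an isometric intertwiner. Its range is invariant, so $X$ is unitary.

If the models coincide, then $X^{-1}KX=K-\lambda$, and taking traces gives $\lambda=0$. By (1), $X-c\mathbb 1$ then solves (2) for every scalar $c$. When $c$ is an eigenvalue of $X$, this solution is not invertible, so it is zero by the first part. ∎

**Proof of Proposition 1.**

*Step 1: construction of the blocks.* Call two minimal invariant subspaces equivalent if there is a unitary intertwiner between them. Choose one subspace $\mathcal H_{G,k}$ from each class. Denote its model by $(K_k,L_{j,k})$ and its generator by $\mathcal L_k$, and choose a steady state $\tau_k$. Let $\mathcal F_{k,E}$ be the vector space of intertwiners $\mathcal H_{G,k}\to\mathcal H$ of energy $E$.

Take $T\in\mathcal F_{k,E}$ and $S\in\mathcal F_{l,E'}$, and put $Y=S^\dagger T$. Multiplying (1) by $S^\dagger$ on the left and by $T$ on the right gives

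$$
K_l^\dagger Y+YK_k+\sum_jL_{j,l}^\dagger YL_{j,k}=i(E-E')Y.
$$

By Corollary 1, $S^\dagger T$ vanishes unless $(l,E')=(k,E)$, and in that case it is a scalar. This scalar defines an inner product on $\mathcal F_{k,E}$.

Choose an orthonormal basis of each $\mathcal F_{k,E}$. For fixed $k$, list all these basis elements as $T_{k,a}$, with energies $E_{k,a}$. The $T_{k,a}$ are isometries with mutually orthogonal ranges, so there are finitely many of them in total. Every $k$ occurs, because the inclusion of $\mathcal H_{G,k}$ is an intertwiner.

Let $\mathcal H_{F,k}$ have orthonormal basis $\{|a\rangle\}$, and identify $|a\rangle\otimes g$ with $T_{k,a}g$. Let $\mathcal H_R$ be the orthogonal complement of all the ranges. With $H_{F,k}\equiv\sum_aE_{k,a}|a\rangle\langle a|$, the intertwining relations are exactly (3). For operators supported on the $k$-th block, it follows that

$$
\mathcal L(A\otimes B)=-i[H_{F,k},A]\otimes B+A\otimes\mathcal L_k(B). \tag{9}
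$$

Setting $B=\tau_k$ and defining $\mathcal J$ by (5), we obtain

$$
\mathcal L\mathcal J=\mathcal J\mathcal A,\qquad \mathcal A\equiv-i[\check H,\,\cdot\,],\qquad \check H\equiv\bigoplus_kH_{F,k}. \tag{10}
$$

Thus $\mathrm{Im}\,\mathcal J$ is spanned by the eigenoperators $T_{k,a}\tau_kT_{k,b}^\dagger$, whose eigenvalues are $-i(E_{k,a}-E_{k,b})$. In particular, $\mathrm{Im}\,\mathcal J\subseteq\mathscr C\subseteq\mathrm{Im}\,\mathcal P$.

*Step 2: no mode is missed.* Suppose that $\mathcal L^\dagger(X)=\lambda X$, with $\mathrm{Re}\,\lambda\ge0$ and $X$ of operator norm one. The invariant subspace $\mathcal M$ of Lemma 1 contains a minimal one. That subspace is the range of an isometric intertwiner $T:\mathcal H_{G,k}\to\mathcal H$, for some $k$.

By Lemma 1, $XT$ is also an intertwiner. So $T$ and $XT$ are both linear combinations of the $T_{k,a}$, and $Z\equiv(XT)\tau_kT^\dagger$ belongs to $\mathrm{Im}\,\mathcal J$. Since $X^\dagger XT=T$,

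$$
\mathrm{tr}(X^\dagger Z)=\mathrm{tr}(T\tau_kT^\dagger)=1.
$$

Hence $X$ is not orthogonal to $\mathrm{Im}\,\mathcal J$.

The space $(\mathrm{Im}\,\mathcal J)^\perp$ is $\mathcal L^\dagger$-invariant by (10). We have just shown that all eigenvalues of $\mathcal L^\dagger$ on it have negative real part. It is therefore annihilated by $\mathcal P^\dagger$, which is the spectral projector of $\mathcal L^\dagger$ for $\mathrm{Re}\,\lambda\ge0$. Taking orthogonal complements gives $\mathrm{Im}\,\mathcal P\subseteq\mathrm{Im}\,\mathcal J$. So $\mathrm{Im}\,\mathcal J=\mathscr C=\mathrm{Im}\,\mathcal P$. ∎

**Proof of Theorem 1.**

*Items 1–4.* From $\mathrm{Im}\,\mathcal P=\mathrm{Im}\,\mathcal J$ and $\mathcal R_0\mathcal J=\mathcal I$ we get $\mathcal J\mathcal R=\mathcal P$ and $\mathcal R\mathcal J=\mathcal I$. Then (10) gives $\check{\mathcal L}=\mathcal A$, which is item 4. It also gives

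$$
e^{\mathcal Lt}-\mathcal Je^{\check{\mathcal L}t}\mathcal R=e^{\mathcal Lt}(\mathcal I-\mathcal P). \tag{11}
$$

The right-hand side vanishes on $\mathscr C$, which is item 1. By the Jordan form, its norm is at most a polynomial in $t$ times $e^{-\Delta_{\mathcal L}t}$. This proves items 2 and 3.

*The maps are CPTP.* Multiply (11) on the left by $e^{-\check{\mathcal L}t}\mathcal R_0$. Since $e^{-\check{\mathcal L}t}$ is a unitary conjugation, the right-hand side still tends to zero, and so

$$
\mathcal R=\lim_{t\to+\infty}e^{-\check{\mathcal L}t}\,\mathcal R_0\,e^{\mathcal Lt}. \tag{12}
$$

Each factor is completely positive, hence so is $\mathcal R$. Applying (11) to an operator $X$, taking the trace and letting $t\to+\infty$ gives $\mathrm{tr}\,X=\mathrm{tr}\,\mathcal R(X)$. Thus $\mathcal R$ and $\mathcal P=\mathcal J\mathcal R$ are CPTP.

*The case of full support.* In any decomposition (4), full support forces $\mathcal H_R=\{0\}$ and makes every $\tau_k$ invertible. In ours, $K$ and the $L_j$ are then block diagonal, so $\mathcal L$ acts separately on each block of an operator. Taking the partial trace of (9) gives $\mathcal R_0\mathcal L=\check{\mathcal L}\mathcal R_0$, and (12) becomes $\mathcal R=\mathcal R_0$.

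Now consider any decomposition (4), and let $\mathscr N\equiv\bigoplus_k\mathfrak B(\mathcal H_{F,k})\otimes\mathbb 1$. We have $\mathscr N\mathscr C\subseteq\mathscr C$, and $\mathscr C=\mathscr N\sigma$ for the invertible element $\sigma=\mathcal J(\mathbb 1)$ of $\mathscr C$. Hence $\mathscr N=\{A:A\mathscr C\subseteq\mathscr C\}$, which does not depend on the decomposition.

The CPTP maps $\mathcal J$ and $\mathcal R_0$ compose to a projector $\mathcal J\mathcal R_0$ with image $\mathscr C$ and kernel $\mathscr N^\perp$. This projector is therefore the same for every decomposition, and equals $\mathcal P$. Moreover, (10) says that $\mathcal L=-i[h,\,\cdot\,]$ on $\mathscr C$, for a Hermitian $h\in\mathscr N$. Writing $h=\bigoplus_kH_{F,k}\otimes\mathbb 1$ in the given decomposition yields (10) for that decomposition. Items 1–4 follow as before. ∎

## Appendix B. The spin-ring example

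**Proof of Proposition 2.** We identify the blocks constructed in Step 1 above. Each $\mathcal H_m$ is invariant, because $K$ and the $L_j$ commute with $J_z$. Up to the factor $\sqrt\gamma$, the operator $L_j$ replaces the pattern $10$ at sites $(j,j+1)$ by $01$, and it annihilates the bitstrings without that pattern.

Fix $|m|<N/2$, and consider the directed graph of these moves on the bitstrings of $\mathcal H_m$. It is connected as an undirected graph, since adjacent transpositions generate all permutations. A cyclic bitstring has equally many patterns $10$ and $01$, so each vertex has equal in-degree and out-degree. The graph is therefore strongly connected.

Given bitstrings $s,s'$ of $\mathcal H_m$, choose a walk from $s$ to $s'$ through all the vertices. Every site changes its value at some step of this walk. In the corresponding product of noise operators, the first factor to act on a site prescribes the initial value of that site. So the product annihilates every bitstring of $\mathcal H$ other than $s$, and it is a nonzero multiple of $|s'\rangle\langle s|$.

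It follows that $\mathcal H_m$ is minimal. Also, an intertwiner $\mathcal H_m\to\mathcal H$ commutes with all these matrix units, so it is a multiple of the inclusion. Thus $\mathcal H_m$ is a block with $\dim\mathcal H_{F,k}=1$. The state $\Pi_m/\dim\mathcal H_m$ is steady, since the same count of patterns gives $\mathcal L(\Pi_m)=\Pi_m\sum_j[L_j,L_j^\dagger]=0$.

Finally, $|0_L\rangle$ and $|1_L\rangle$ are eigenvectors of $H$ and are annihilated by every $L_j$. They span equivalent minimal subspaces, and so they lie in a single block, with $\dim\mathcal H_{G,k}=1$. The blocks found fill $\mathcal H$, so there are no others, and (4) gives the claim. ∎
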